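# Beating the oracle sample size: sequential estimation of the pure premium for heavy-tailed claims with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**
Let claims be independent, identically distributed and nonnegative, with unknown variance $\sigma^2\in(0,\infty)$. An actuary who knew $\sigma^2$ would need $\sigma^2/b$ claims for the sample mean to have mean squared error $b$. We construct a single model-free sequential procedure whose mean squared error is at most $b$ for all small $b$, and whose expected sample size is at most $\sigma^2/b+O(1)$. This holds for every such distribution, with a threshold and a constant that depend on the distribution. If the claims have no exponential moment, the expected sample size falls below $\sigma^2/b$ by an amount tending to infinity. The saving is at least of the order of the expected square of the largest claim, divided by $\log^2(1/b)$. Apart from that logarithmic factor, no procedure with the same error guarantee saves more uniformly over a bounded likelihood ratio neighbourhood. For light tails our saving stays bounded, and no procedure with the same guarantee has a diverging saving throughout an interval of Esscher transforms.

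**Keywords** Bounded regret · Esscher transform · Heavy tails · Nonparametric methods · Pure premium · Sequential estimation

## 1 Introduction

How many claims are needed to estimate a pure premium with a pre-assigned mean squared error $b$? If the claims variance $\sigma^2$ is known, the usual answer is

$$n^\star=\sigma^2/b. \tag{1}$$

In practice $\sigma^2$ is unknown, so the sample size has to be learned from the data. Since the work of Stein [19], Robbins [16] and Chow and Robbins [7], sequential procedures have been judged against an oracle who knows the variance and uses the sample mean. A central question is how many extra observations it costs not to be that oracle.

Hu and Hong [11] brought this question to insurance. They stop when the sample size first reaches the current estimate of $n^\star$ and report the sample mean. Under a finite moment of order $4+\epsilon$, they obtain an expected sample size $n^\star+O(1)$ and a variance $b+o(b)$. Three issues remain. The variance may exceed $b$, and an excess of $o(b)$ can be worth an unbounded number of observations. Many claims distributions have no fourth moment. Finally, $n^\star$ is optimal for the mean of a fixed sample, which need not make it optimal among all procedures.

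We address the three issues with one procedure, assuming only a finite positive variance. For every such claims distribution, the mean squared error is at most $b$ once $b$ is small, and the expected sample size exceeds $n^\star$ by at most a bounded amount. For every *heavy-tailed* one, meaning one without exponential moments, the procedure beats the oracle by a number of observations that tends to infinity. No regularity of the tail is assumed. Two lower bounds show that exponential moments are the dividing line, and that the size of the saving is locally minimax up to a squared logarithm.

The closest earlier results are these. Simons [18] proved that not knowing the variance costs a bounded number of observations for fixed-width intervals under normality. For the distribution-free problem with squared error plus sampling cost, Chow and Yu [8] proved first-order efficiency under more than two moments, and Chow and Martinsek [6] proved bounded regret under more than six. Martinsek [13] and Aras and Woodroofe [2] obtained second-order expansions under high moment conditions. Woodroofe [21] gave minimax bounds for the stopped sample mean. Martinsek [13, 14] found that the limiting regret can be negative, but under his conditions it is a finite constant for each distribution, and it can also be positive. The recent stopping theory of Blanchet, Glynn and Yang [4] rests on functional limit theorems and is of first order.

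In survey sampling, Searls [17], Fuller [9] and Rivest [15] showed that reducing the largest observations can improve on the sample mean, given a suitable cut-off or a suitable tail. That idea is our starting point. Lee and Valiant [12] use an implicitly tuned correction of the sample mean for a different purpose, namely optimal deviation bounds. To our knowledge, no procedure was known to give a bounded second-order cost under a finite variance alone, or an unbounded gain at every heavy-tailed distribution.

Section 2 explains the idea. Section 3 gives the procedure and its properties, Section 4 applies them to common loss models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Why correct the sample mean?

The claims $X_1,X_2,\dots$ are iid copies of $X\ge0$, with distribution $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Write

$$\bar X_k=\frac1k\sum_{i\le k}X_i,\qquad S_k^2=\frac1k\sum_{i\le k}(X_i-\bar X_k)^2,\qquad M_k=\max_{i\le k}X_i .$$

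We call $F$ *light-tailed* if $\mathsf Ee^{\theta X}<\infty$ for some $\theta>0$, and *heavy-tailed* otherwise. The *Esscher transform* $F_\theta$ has density proportional to $e^{\theta x}$ with respect to $F$.

Wolfowitz's inequality [20] indicates that a procedure must accept some bias in order to beat $n^\star$. For a fixed sample size $k$ and any square-integrable statistic $A$,

$$\mathsf E\Big(\bar X_k-\frac Ak-\mu\Big)^2=\frac{\sigma^2}{k}+\frac1{k^2}\Big\{\mathsf EA^2-2\,\mathsf{Cov}\Big(A,\sum_{i\le k}X_i\Big)\Big\}. \tag{2}$$

We therefore want a statistic whose covariance with the total claims is comparable to its second moment, and which diverges for every heavy-tailed $F$.

The following heuristic suggests one. The covariance in (2) is the derivative of $\mathsf EA$ along the Esscher transforms. Let $R$ be the Esscher parameter needed to inflate the sum of squared claims by a fixed factor. If large claims drive that inflation, tilting the distribution by $\theta$ lowers $R$ by about $\theta$. Then $A=1/R$ has derivative about $A^2$, and the expression in braces is about $-\mathsf EA^2$. Moreover, $R$ tends to zero when there is no exponential moment. Lemma 1 in the Appendix replaces this heuristic by a deterministic inequality.

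### 2.2 Procedures and their savings

A *procedure* consists of an almost surely finite stopping time $N$ and an estimator $\hat\mu$ based on $X_1,\dots,X_N$. Both may depend on $b$ and, in our lower bounds, on independent randomization. Its *saving* at $F$ is $n^\star-\mathsf EN$.

No procedure has mean squared error at most a given $b$ for all $F$ at once. A sufficiently rare, enormous claim changes the mean arbitrarily while hardly changing the law of the observed data [3]. The threshold in "for all small $b$" must therefore depend on $F$. To state locally uniform results, for $\lambda>1$ let

$$\mathcal N(F,\lambda)=\{F':\ \lambda^{-1}\le dF'/dF\le\lambda\}.$$

## 3 Nonparametric sequential estimation of the pure premium

### 3.1 Our proposal

Let $A_k$ be the unique positive solution of

$$\sum_{i\le k}X_i^2\,e^{X_i/A_k}=e\sum_{i\le k}X_i^2, \tag{3}$$

with $A_k=0$ if all $k$ claims vanish. Clearly $A_k\le M_k$. From a pilot sample of size $m\ge2$ compute

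$$q=\max\left\{\left(\frac{\sum_{i\le m}(X_i-\bar X_m)^4}{\sum_{i\le m}(X_i-\bar X_m)^2}\right)^{1/2},\ \frac{\sum_{i\le m}X_i^3}{\sum_{i\le m}X_i^2}\right\}, \tag{4}$$

where $0/0=0$. Note that $q\le M_m$. The stopping time and the estimator are

$$N=\inf\Big\{k\ge m:\ k\ge\frac{S_k^2+K_k/k}{b}\Big\},\qquad K_k=6q^2+17qA_k-\frac{A_k^2}{4}, \tag{5}$$

$$\hat\mu=\bar X_N-A_N/N. \tag{6}$$

The positive terms of $K_k$ pay for estimating the variance. The negative term converts part of the gain in (2) into a smaller sample.

**Algorithm 1: Sequential estimation with an Esscher correction**

1. Observe $m$ claims, compute $q$ from (4), and set $k=m$.
2. Solve (3) for $A_k$ and compute $K_k$.
3. If $bk^2<kS_k^2+K_k$, observe one more claim, increase $k$ by one, and return to step 2.
4. Report $\bar X_k-A_k/k$.

We have $0\le\hat\mu\le\bar X_N$. Completing squares gives, for $k\ge m$,

$$K_k\le295q^2,\qquad K_k\le584q^2-A_k^2/8,\qquad |K_k|\le23M_k^2. \tag{7}$$

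The first bound and the strong law show that $N<\infty$ almost surely.

### 3.2 Properties

As in [11], we require $\delta b^{-1/2}\le m=m(b)=o(b^{-1})$ for some $\delta>0$. Limits are taken as $b\to0$.

**Theorem 3.1** *Let $F$ be any distribution on $[0,\infty)$ with $0<\sigma^2<\infty$. There are $b_0>0$ and $C<\infty$, depending on $F$ and on the function $m(\cdot)$, such that Algorithm 1 satisfies*

$$\mathsf E(\hat\mu-\mu)^2\le b\quad\text{and}\quad \mathsf EN\le n^\star+C\qquad\text{for all }0<b<b_0 .$$

*Moreover, $\mathsf E(\hat\mu-\mu)^2/b\to1$, $N/n^\star\to1$ in probability, and $(\hat\mu-\mu)/\sqrt b$ is asymptotically standard normal.*

In particular, the variance of $\hat\mu$ is at most $b$ for $b<b_0$. The next theorem measures the saving in terms of

$$\Gamma(b)=\mathsf E_F\big[M_{\lceil n^\star\rceil}^2\big],$$

the expected square of the largest claim that the oracle would see.

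**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following hold for Algorithm 1.*

*(i) If $F$ is light-tailed, then $\mathsf EN=n^\star+O(1)$.*

*(ii) If $F$ is heavy-tailed, then $n^\star-\mathsf EN\to\infty$, and for some $c>0$ and all small $b$,*

$$n^\star-\mathsf EN\ge c\,\frac{\Gamma(b)}{\log^2(1/b)} .$$

*For each $\lambda>1$, these two conclusions and the bound $\mathsf E(\hat\mu-\mu)^2\le b$ hold uniformly over $F'\in\mathcal N(F,\lambda)$, with $\mu$, $n^\star$ and $\mathsf E$ taken under $F'$.*

Both theorems are proved in the Appendix, first for light tails and then for heavy tails.

### 3.3 Limits to the saving

The next two theorems apply to all procedures, biased or not. A subscript $\theta$ refers to the Esscher transform $F_\theta$.

**Theorem 3.3** *Let $F$ be light-tailed with $\sigma^2>0$. Let $\Theta$ be a compact interval of length $h>0$ in the interior of $\{\theta:\mathsf Ee^{\theta X}<\infty\}$.*

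*(i) If a procedure has mean squared error at most $b$ at every $F_\theta$, $\theta\in\Theta$, then its saving at some such $F_\theta$ is at most $4\pi^2/(h^2\min_\Theta\sigma_\theta^2)$.*

*(ii) No family of procedures has, at every $F_\theta$ with $\theta\in\Theta$, both a saving that tends to infinity and a mean squared error at most $b$ for all small $b$. This remains true when the threshold for $b$ may depend on $\theta$.*

**Theorem 3.4** *Let $F$ be heavy-tailed with finite variance, and let $\lambda>1$. There is $C<\infty$ such that the following holds for all small $b$. Any procedure with mean squared error at most $b$ throughout $\mathcal N(F,\lambda)$ has saving at most $C\,\Gamma(b)$ at some member of $\mathcal N(F,\lambda)$.*

The proofs are at the end of the Appendix. Theorem 3.4 allows the procedure to know $F$ and $\lambda$. Algorithm 1 knows neither, and comes within a factor $O(\log^2(1/b))$ of the bound.

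## 4 Examples

The order of $\Gamma(b)$ follows from $\mathbb P(M_k>x)\asymp\min\{1,k\,\mathbb P(X>x)\}$.

### 4.1 The three distributions studied by Hu and Hong

The simulations in [11] use a gamma distribution, a Pareto distribution with tail index 7, and a folded-$t$ distribution with 8 degrees of freedom.

For the gamma distribution, $\mathsf EN=n^\star+O(1)$. Its Esscher transforms are gamma distributions with the same shape. By Theorem 3.3, even an actuary who knows the shape cannot meet the error bound with a diverging saving throughout an interval of scales.

For the other two distributions, the saving is at least of order $b^{-2/7}/\log^2(1/b)$ and $b^{-1/4}/\log^2(1/b)$, respectively. The exponents cannot be improved locally uniformly.

### 4.2 Other loss models

If $\mathbb P(X>x)\asymp x^{-\alpha}$ with $\alpha>2$, then $\Gamma(b)\asymp b^{-2/\alpha}$. The best saving that can be guaranteed over $\mathcal N(F,\lambda)$ is thus $b^{-2/\alpha+o(1)}$, and Algorithm 1 attains it without estimating $\alpha$. This includes the range $2<\alpha\le4$, which the variance theorem of [11] excludes and where the saving is largest.

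For lognormal claims whose logarithm has standard deviation $s$, the corresponding saving is $\exp\{(2s+o(1))\sqrt{2\log(1/b)}\}$. For Weibull claims with shape $r<1$, Algorithm 1 saves at least a multiple of $\{\log(1/b)\}^{2/r-2}$. For $r\ge1$ its saving is bounded.

## 5 Concluding remarks

For nonnegative claims with finite variance, not knowing the distribution costs at most a bounded number of observations as $b\to0$. When the claims are heavy-tailed, a model-free procedure does better than the variance oracle by an unbounded amount. The results also apply to $g(X)$ for any nonnegative $g$ with $0<\mathsf V(g(X))<\infty$, and hence to stop-loss premiums and higher moments.

The results are asymptotic, and the constants in (5) were chosen for a short proof. In particular, $K_k$ becomes negative only when $A_k$ exceeds about $68q$, so we claim no saving at moderate values of $b$. Sharpening these constants and closing the logarithmic gap between Theorems 3.2 and 3.4 remain open.

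## Appendix

### Preliminaries

Dividing the claims by $\sigma$ and $b$ by $\sigma^2$ leaves $N$ and $(\hat\mu-\mu)^2/b$ unchanged. We therefore take $\sigma=1$ and write $n=n^\star=1/b$.

To obtain uniformity we let $F$ vary with $n$. Call a sequence of triples $(F,n,m)$ *admissible* if $n\to\infty$, $\delta\sqrt n\le m=o(n)$ for some $\delta>0$, each $F$ has variance one, and $X^2$ is uniformly integrable along the sequence. In particular, $\mu$ is bounded. Put

$$f_a(x)=x^2(e^{x/a}-1).$$

Call the sequence *heavy* if $\lim_{u\to\infty}\liminf_n\mathsf E[f_a(X);X\le u]=\infty$ for every $a>0$. If $F$ is heavy-tailed, any sequence from $\mathcal N(F,\lambda)$ with $b\to0$ is admissible and heavy after rescaling. Statements along a sequence are meant for large $n$, and $C,c$ denote positive constants that may change from line to line.

Write $Z_i=X_i-\mu$, $L=n(\hat\mu-\mu)^2$, and

$$T_k=\sum_{i\le k}Z_i,\qquad W_k=\sum_{i\le k}(Z_i^2-1),\qquad P_k=T_k^2-\sum_{i\le k}Z_i^2=2\sum_{i\le k}Z_iT_{i-1}.$$

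Then $N$ is the first $k\ge m$ with $k^2/n\ge H_k$, where

$$H_k=kS_k^2+K_k=k+W_k-T_k^2/k+K_k .$$

Doob's inequality on dyadic blocks gives

$$\mathsf E\sup_{k\ge r}|T_k/k|^j\le Cr^{-j/2}\,\mathsf E|Z_1|^j,\qquad j=2,4. \tag{8}$$

This remains true if a fixed set of summands is omitted from $T_k$.

For a finite list $x$ of nonnegative numbers and $t>0$, let $B(x;t)$ be the solution $a$ of $\sum_if_a(x_i)=t$. Set $B(x;t)=0$ if no entry is positive. Part (b) below is the self-bounding property in the terminology of [5]. Part (c) is the source of the saving.

**Lemma 1** *Let $B=B(x;t)$, and let $B^{(i)}$ be its value when $x_i$ is deleted.*

*(a) Extending the list does not decrease $B$, and $B$ is subadditive under concatenation. The number $B(x;t')$ lies between $B$ and $Bt/t'$. For every $a>0$, $B\le a\max\{1,\sum_if_a(x_i)/t\}$.*

*(b) If $B>0$ and $w_i=f_B(x_i)/t$, then $0\le B-B^{(i)}\le w_iB$. Hence $\sum_i(B-B^{(i)})\le B$.*

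*(c) If $\max_ix_i^2\le e^{-21}t$, then*

$$\sum_ix_i(B-B^{(i)})\ge\frac23\Big(B^2-\frac Bt\sum_ix_i^3\Big).$$

*Proof* Both $f_a(x)$ and $af_a(x)$ are nonincreasing in $a$. This gives monotonicity and the comparison between $t$ and $t'$. Taking $t'=\sum_if_a(x_i)$ gives the last bound in (a). If two lists have values $B_1$ and $B_2$, their contributions at $a=B_1+B_2$ are at most $tB_1/a$ and $tB_2/a$. This proves subadditivity.

If $w_i<1$, then $B$ is the value of the shortened list at level $(1-w_i)t$. By (a), $B^{(i)}\ge(1-w_i)B$, which is trivial if $w_i=1$. Since $\sum_iw_i=1$, (b) follows.

For (c), assume $B>0$ and put $y_j=x_j/B$ and $h=\sum_jx_j^2y_je^{y_j}/t$. Then $h\ge1$, because $ye^y\ge e^y-1$. The largest $w_j$ and the largest $y_j$ occur at the same index, so $w_iy_j\le h$ for all $i,j$.

Fix $i$ and let $r=(\log2)w_i/h$. Since $ry_j\le\log2$, convexity gives $e^{ry_j}-1\le ry_j/\log2$. Therefore

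$$\sum_jf_{B/(1+r)}(x_j)=t+\sum_jx_j^2e^{y_j}(e^{ry_j}-1)\le t(1+w_i).$$

The $i$th term is at least $tw_i$, so $B^{(i)}\le B/(1+r)$.

We also have $w_i/h\le1/18$. This follows from $w_iy_j\le h$ if some $y_j\ge18$, and from $w_i\le e^{-3}$ otherwise. As $\log2/(1+(\log2)/18)>2/3$, we obtain $B-B^{(i)}\ge\frac23Bw_i/h$. Multiply by $x_i=By_i$ and sum, using $\sum_iw_iy_i=h-\sum_ix_i^3/(Bt)$ and $h\ge1$. □

**Lemma 2** *Along an admissible sequence there are events $\Omega$ with the following properties.*

*(a) On $\Omega$, $S_k^2\ge0.99$ and $H_k\ge0.99k+M_k^2/8$ for all $k\ge m$. Consequently, on $\Omega$,*

$$N\ge0.99n,\qquad M_N^2\le8N^2/n,\qquad q^2\le\frac Cm\sum_{i\le m}X_i^4 .$$

*(b) Both $\mathbb P(\Omega^c\mid X_i=x)$ and $\mathsf E[L;\Omega^c]$ are $O(e^{-c\sqrt n})$, uniformly in $i$ and $x$.*

*(c) In probability, $\sup_{k\ge n/2}(|T_k|+|W_k|+M_k^2)/k\to0$ and $N/n\to1$. Also, $\sqrt n(\hat\mu-\mu)$ is asymptotically standard normal.*

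*Proof* Choose $u$ so that $\mathsf V(X\wedge u)\ge0.995$ and $\mathbb P(X>u)\le1/8$ along the sequence. Let $\Omega_k$ be the event that at most $k/4$ of the first $k$ claims exceed $u$, and that the $k$ values $X_i\wedge u$ have sample variance at least $0.992$. Put $\Omega=\bigcap_{k\ge m}\Omega_k$.

The values $X_i\wedge u$ and $(X_i-u)_+$ have nonnegative sample covariance. On $\Omega_k$, the Cauchy–Schwarz inequality shows that the centred sum of squares of the latter is at least $\frac34\sum_{i\le k}(X_i-u)_+^2$. Thus

$$kS_k^2\ge0.992k+\tfrac34(M_k-u)_+^2\ge0.992k+\tfrac38M_k^2-\tfrac34u^2 .$$

Since $K_k\ge-M_k^2/4$, (a) follows.

Hoeffding's inequality gives $\mathbb P(\Omega_k^c\mid X_i=x)\le Ce^{-ck}$. Next, $L\le n(\mu^2+\sup_j\bar X_j^2)$ and

$$\sup_j\bar X_j\le\sum_{i\le k}X_i+\sup_j\frac{X_{k+1}+\dots+X_{k+j}}j .$$

The last supremum is independent of $\Omega_k$ and bounded in $L^2$. Hence $\mathsf E[L;\Omega_k^c]\le Cnk^2e^{-ck}$. Summing over $k\ge m$ proves (b).

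Sample averages are reverse martingales. Their maximal inequality, uniform integrability, and the bound $M_k^2\le u^2+\sum_{i\le k}X_i^2\mathbb I(X_i>u)$ for arbitrary $u$ give the first limit in (c). By (7), $H_k/k\to1$ uniformly in $k\ge n/2$, so $N/n\to1$. Finally $A_N/\sqrt n\to0$, and the Lindeberg theorem with Anscombe's argument [1] gives normality. □

The next lemma uses the argument from Wald's identity found in [7, 11].

**Lemma 3** *We have $\mathsf EN<\infty$ and, along an admissible sequence,*

$$\mathsf EN\le n+2+\mathsf E[K_{N-1};N>m]+o(1).$$

*Proof* For an integer $r>m$, the stopping rule and (7) give

$$(N\wedge r-1)^2/n\le m^2/n+\sum_{i\le N\wedge r}Z_i^2+295M_m^2.$$

Wald's identity and Jensen's inequality bound $\mathsf E(N\wedge r)$ independently of $r$. Similarly,

$$2(N-1)-n\le\frac{(N-1)^2}n\le\sum_{i\le N}Z_i^2+K_{N-1}\mathbb I(N>m)+\frac{m^2}n\mathbb I(N=m).$$

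Take expectations and use $\{N=m\}\subset\Omega^c$. □

From now on put

$$n_0=\lfloor n\rfloor,\qquad \ell=2n_0,\qquad \tau=N\wedge\ell,\qquad t=(e-1)n\,\mathsf EX^2\ge n,$$

$$B_k=B(X_1,\dots,X_k;t),\qquad B=B_{n_0},\qquad G=\mathsf EB^2 .$$

The following lemma lets us replace a random index by $n_0$.

**Lemma 4** *Let $V\ge0$ and $d\in\{0,\dots,\lfloor n_0/2\rfloor\}$ be functions of $X_1,\dots,X_\ell$. Let $V^+$ and $d^+$ be their largest values after at most one transposition of these claims. Then*

$$\mathsf E\big[V(B_{n_0+d}-B_{n_0-d})\big]\le\mathsf E\Big[V^+\sum_{n_0-d^+<k\le n_0+d^+}B_k/k\Big].$$

*Proof* Write the difference as a sum of increments $B_k-B_{k-1}$. Exchanging $X_k$ with $X_i$, $i\le k$, preserves the joint law and turns this increment into $B_k-B_k^{(i)}$. Bound the transformed $V,d$ by $V^+,d^+$, average over $i$, and apply Lemma 1(b). □

**A basic inequality.** Fix $0<\varepsilon\le e^{-11}$. In the rest of the preliminaries, assume either that $F$ is fixed and light-tailed, or that the sequence is admissible and $X\le\varepsilon\sqrt n$. Constants here depend only on an upper bound for $\mu$. Define

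$$s=1+\frac{\max_{k\le\ell}|T_k|}{\sqrt n}+\frac{\max_{k\le\ell}|W_k|}n,\qquad v=s+\frac{\max_{k\le\ell}|W_k|}{\sqrt n}.$$

A transposition increases each of $s,v$ by a factor of at most 5. The definitions and Lemma 1(a) give

$$M_\ell^2\le C\sqrt n\,v,\qquad\sum_{i\le\ell}X_i^2\le Cns,\qquad B_\ell\le CsM_\ell,\qquad\max_{k\le\ell}|P_k|\le Cns^2. \tag{9}$$

Let

$$\mathcal E=\Omega\cap\Big\{\max_{k\le\ell}|W_k|\le n/10\Big\}\cap\{M_\ell\le\varepsilon\sqrt n\}.$$

On $\mathcal E$ we have $H_k\le k+n/5$ for $m\le k\le\ell$. Hence $0.99n\le N\le1.3n$ and $\tau=N$. Also $\sum_{i\le\ell}X_i^2\le Cn$, $|T_N|\le Cn$ and $B_\ell\le C\sqrt n$ there.

Write $A,H,K,P,T,W$ for the values at time $N$, and put

$$D=N-n,\qquad\Delta=H-n,\qquad U=N^2/n-H.$$

On $\mathcal E$ the rule did not stop at $N-1$. Since $kS_k^2$ is nondecreasing,

$$0\le U\le2N/n+K_{N-1}-K_N. \tag{10}$$

Algebra gives

$$D+\frac{D^2}n=W-\frac{T^2}N+K+U,\qquad\Delta=2W-\frac{D^2}n-\frac{2T^2}N+2K+U. \tag{11}$$

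As $D+D^2/n=DN/n$, it follows from (7), (9) and (10) that

$$|D|+|\Delta|\le C\sqrt n\,v\quad\text{on }\mathcal E. \tag{12}$$

On $\mathcal E$ we have $L\le(T-A)^2/H$ and $(T-A)^2-H=P-2AT+A^2+T^2/N-K$. Use $n/H=1-\Delta/H=1-\Delta/n+\Delta^2/(nH)$ and (11) to obtain

$$\begin{aligned}n(L-1)\le{}&P-\frac{2PW}n-2AT+\frac Pn\Big(\frac{D^2}n+\frac{\Delta^2}H+\frac{2T^2}N-2K-U\Big)\\&+\frac{2AT\Delta}H+\frac nH\Big(A^2+\frac{T^2}N-K\Big)\qquad\text{on }\mathcal E.\end{aligned} \tag{13}$$

This expansion is in the spirit of [2, 13]. We need three facts about its terms.

First, let $\gamma=\mathsf EZ_1^3$. Optional stopping, together with $kT_k-\sum_{j\le k}T_{j-1}=\sum_{j\le k}jZ_j$, gives

$$\mathsf EP_\tau=0,\qquad\mathsf E[P_\tau W_\tau]=2\gamma\,\mathsf E\sum_{k\le\tau}T_{k-1}=2\gamma\,\mathsf E[(\tau-n)T_\tau]. \tag{14}$$

Second, increments after $n_0$ are orthogonal to $B$, and $\mathbb I(\tau\ge k)B^{(k)}$ is independent of $X_k$. Hence

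$$\mathsf E[BT_\tau]=\sum_{k\le n_0}\mathsf E\big[(X_k-\mu)\mathbb I(\tau\ge k)(B-B^{(k)})\big].$$

By Lemma 1(b), the part containing $\mu$ is at least $-\mu\mathsf EB$. The other terms are nonnegative. Keep those with $k\le0.99n$, for which $\tau\ge k$ on $\Omega$. Exchangeability and Lemma 1(c) then give

$$2\mathsf E[BT_\tau]\ge1.3\,G-\frac4{3t}\mathsf E\Big[B\sum_{i\le n_0}X_i^3\Big]-2\mu\mathsf EB-o(1). \tag{15}$$

The $o(1)$ accounts for $\Omega^c$ and $\{M_\ell>\varepsilon\sqrt n\}$. In both settings these events have superpolynomially small probability, and the integrands have polynomially bounded second moments.

Third, $A_k=B(X_1,\dots,X_k;t_k)$ with $t_k=(e-1)\sum_{i\le k}X_i^2$. Lemma 1(a) gives

$$|A_k-B_k|\le B_k\,\frac{|W_k+2\mu T_k+(k-n)\mathsf EX^2|}{\sum_{i\le k}X_i^2}. \tag{16}$$

In particular, $A_{N-1},A_N\le CB_\ell$ on $\mathcal E$.

### Proof of Theorems 3.1 and 3.2 for light tails

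Fix a light-tailed $F$. Then $\mathbb P(\mathcal E^c)$ is superpolynomially small, and $n\mathsf E[L;\mathcal E^c]\to0$ by (8) and Lemma 2. All moments of $s$, $v$ and $q$ are bounded. The same holds for $B_\ell$: for the $j$th moment, use the last bound of Lemma 1(a) with $a$ so large that $\mathsf Ef_a(X)^j<\infty$. These facts justify ignoring $\mathcal E^c$ and passing to limits under the expectations below.

Define

$$\rho=\max\Big\{(\mathsf EZ_1^4)^{1/2},\frac{\mathsf EX^3}{\mathsf EX^2}\Big\},\qquad a=\inf\{a'>0:\mathsf Ef_{a'}(X)\le(e-1)\mathsf EX^2\}\in(0,\infty).$$

Then $\mu\le\rho$. Also $1+\gamma^2\le\rho^2$, by the Cauchy–Schwarz inequality for $Z_1$ and $Z_1^2-1$.

The law of large numbers and monotonicity show that $q\to\rho$, and that $B_k\to a$ whenever $k/n\to1$. By (16), $A_N$ and $A_{N-1}$ also tend to $a$ in probability. Thus $K\to K_\infty=6\rho^2+17\rho a-a^2/4$, and $U\le2+o_P(1)$ by (10). Anscombe's theorem and (11) give

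$$n^{-1/2}(T,W,D,\Delta)\Rightarrow(\xi,\omega,\omega,2\omega),\qquad P/n\Rightarrow\xi^2-1,$$

jointly. Here $(\xi,\omega)$ is centred normal with $\mathsf E\xi^2=1$, $\mathsf E\xi\omega=\gamma$ and $\mathsf E\omega^2\le\rho^2$.

By (14), the first two terms of (13) contribute $-4\gamma^2$ in the limit. Moreover,

$$\mathsf E[(\xi^2-1)(5\omega^2+2\xi^2-2K_\infty)]=10\gamma^2+4,\qquad 2\mathsf E(1-\xi^2)_+<0.97.$$

The terms of (13) other than $-2AT$ therefore contribute at most

$$6\gamma^2+5.97+4a\gamma+a^2-K_\infty. \tag{17}$$

It remains to treat $-2AT$. By (15),

$$\limsup\,(-2\mathsf E[BT_\tau])\le-1.3a^2+2.8a\rho.$$

By (16) and $\mathsf EX^2=1+\mu^2$,

$$\limsup\mathsf E\big[|T||A_N-B_N|;\mathcal E\big]\le a\,\mathsf E\big[|\xi|(2|\omega|+|\xi|)\big]\le3a\rho .$$

Now apply Lemma 4 with

$$V=\max_{|k-n_0|\le n^{3/4}}|T_k|,\qquad d=\min\Big\{\lfloor n^{3/4}\rfloor,\ \Big\lceil n^{1/4}+\max_{|k-n_0|\le n^{3/4}}|W_k|\Big\rceil\Big\}.$$

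By (11) and (12), $|N-n_0|\le d$ and $|T|\le V$ outside an event of superpolynomially small probability. A transposition changes $V$ by at most $M_\ell$, and $d$ by at most $(M_\ell+\mu)^2+1$. Hence $n^{-1/2}(V^+,d^+)\Rightarrow(|\xi|,|\omega|)$, and

$$\limsup\mathsf E\big[|T||B_N-B|;\mathcal E\big]\le2a\,\mathsf E|\xi\omega|\le2a\rho .$$

So $-2AT$ contributes at most $-1.3a^2+12.8a\rho$. Adding (17),

$$\limsup n(\mathsf EL-1)\le6\rho^2-0.03+16.8a\rho-0.3a^2-K_\infty<0 .$$

This proves the error bound. Lemma 3 and (7) give $\mathsf EN\le n+O(1)$. By (11), $\tau-n-W_\tau$ is bounded in $L^1$, so $\mathsf EN\ge\mathsf E\tau\ge n-O(1)$. The remaining assertions of Theorem 3.1 follow from Lemma 2(c) and Fatou's lemma. □

### Proof of Theorems 3.1 and 3.2 for heavy tails

**Step 1: bounded claims.** Consider an admissible heavy sequence with $X\le\varepsilon\sqrt n$. Put $\kappa=\mathsf EX^4\ge1$. Uniform integrability gives $\kappa=o(n)$. The constants in this step do not depend on $\varepsilon$.

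*Moment bounds.* The inequalities of Rosenthal and Doob show that every moment of $s$ is bounded. Changing two claims changes $s$ by a bounded amount, so the same holds conditionally on any two claims. We claim that

$$\mathsf E[s^4X_i^4]+\mathsf E[s^4q^2]+\mathsf E[s^4v^2]\le C\kappa. \tag{18}$$

The first bound follows by conditioning on $X_i$. The second then follows from Lemma 2 and $q^2\le n$.

For the third, split $Z_i^2-1$ according to whether its absolute value exceeds $\sqrt{n\kappa}$. The maximal centred partial sum of the smaller parts has $L^4$ norm at most $C\sqrt{n\kappa}$, so the Cauchy–Schwarz inequality handles it. If $\zeta_i$ is the absolute value of the larger part, then $\ell\,\mathsf E\zeta_i\le C\sqrt{n\kappa}$. Expanding the square and conditioning on pairs of claims gives

$$\mathsf E\Big[s^4\Big(\sum_{i\le\ell}\zeta_i\Big)^2\Big]\le C\,\mathsf E\Big(\sum_{i\le\ell}\zeta_i\Big)^2\le Cn\kappa .$$

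This proves (18).

On $\Omega\setminus\mathcal E$ we have $v>\sqrt n/10$. On $\Omega$ we have $L\le16+2n\sup_{k\ge n/2}(T_k/k)^2$. By (8), the conditional mean of this bound given $X_1,\dots,X_\ell$ is at most $Cs^2$. Therefore

$$n\,\mathsf E[s^4+L;\mathcal E^c]\le C\kappa. \tag{19}$$

Let $Y=\max\{|A_N-B|,|A_{N-1}-B|\}$. By (12) and (16), on $\mathcal E$,

$$Y\le CB_\ell v/\sqrt n+B_{n_0+d}-B_{n_0-d},\qquad d=\min\{\lceil C\sqrt n\,v\rceil,\lfloor n_0/2\rfloor\}.$$

Subadditivity gives $\mathsf EB_\ell^2\le4G$. Lemma 4 with $V=s^2$ and (18) now give

$$\sqrt n\,\mathsf E[s^2Y;\mathcal E]\le C\,\mathsf E[s^2vB_\ell]\le C\sqrt{\kappa G}. \tag{20}$$

*The error.* On $\mathcal E$ we have $|A^2-B^2|\le C\sqrt n\,Y$, and $U\le3+C\sqrt n\,Y$ by (10). With (9) and (12), inequality (13) becomes

$$n(L-1)\le\Psi+Cs^2\{v^2+q^2+(v+q)B_\ell+\sqrt n\,Y\}\quad\text{on }\mathcal E,$$

where

$$\Psi=P_\tau-\frac{2P_\tau W_\tau}n-2BT_\tau+\frac{B^2P_\tau}{2n}+\frac54B^2 .$$

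The remainder has expectation at most $C(\kappa+\sqrt{\kappa G})$ on $\mathcal E$. Since $|\Psi|\le Cns^4$ everywhere, (19) allows us to replace $\mathsf E[\Psi;\mathcal E]$ by $\mathsf E\Psi$ at a cost $C\kappa$.

We bound the terms of $\mathsf E\Psi$ in turn. On $\Omega$, $|\tau-n|\le C\sqrt n\,v$. Thus (14) and $|\gamma|\le C\sqrt\kappa$ give $|\mathsf E[P_\tau W_\tau]|\le Cn\kappa$. Next,

$$\Big(\frac1n\sum_{i\le n_0}X_i^3\Big)^2\le\frac{Cs}n\sum_{i\le n_0}X_i^4,$$

so (15) and (18) give $2\mathsf E[BT_\tau]\ge1.3G-C\sqrt{\kappa G}-o(1)$. Finally, deleting one claim as before,

$$\mathsf E[B^2P_\tau]=2\sum_{k\le n_0}\mathsf E\big[Z_kT_{k-1}\mathbb I(\tau\ge k)\{B^2-(B^{(k)})^2\}\big].$$

By Lemma 1(b) and (9), its absolute value is at most

$$4\sqrt n\,\mathsf E[s(M_\ell+\mu)B^2]\le Cn\,\mathsf E[s^2vB]\le Cn\sqrt{\kappa G}.$$

Altogether,

$$n(\mathsf EL-1)\le-0.05\,G+C(\kappa+\sqrt{\kappa G}). \tag{21}$$

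*The bias.* On $\mathcal E$, $n(\hat\mu-\mu)=T_\tau-TD/N-nA/N$, and $\mathsf ET_\tau=0$. By (19), the contribution of $\mathcal E^c$ is at most $C\kappa/\sqrt n\le C\sqrt\kappa$. Hence

$$n\,|\mathsf E\hat\mu-\mu|\le C(\sqrt\kappa+\sqrt G). \tag{22}$$

*Comparison of $\kappa$ and $G$.* Given $a>0$, heaviness provides a fixed $u$ with $\mathsf E[f_a(X);X\le u]\ge2t/n$ for large $n$. The law of large numbers gives $\mathbb P(B>a)\to1$. Thus $G\to\infty$.

Let $r\ge2$ and suppose $\varepsilon^2e^r\le1/2$. If $0<X_1\le rB$, then $f_B(X_1)/t\le1/2$. By Lemma 1(b), $B\le2B^{(1)}$, and $B^{(1)}$ is independent of $X_1$. If $X_1>rB$, then $X_1^4\le B^2f_B(X_1)r^2/(e^r-1)$. Using exchangeability in the latter case, we get for every $u>0$

$$\kappa\le u^4+4r^2\,\mathsf E[X^2;X>u]\,G+\frac t{n_0}\frac{r^2}{e^r-1}G .$$

Given $\eta>0$, choose first $r$, then $\varepsilon$, then $u$. For large $n$ this yields

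$$\kappa\le\eta G. \tag{23}$$

**Step 2: no large claim before stopping.** Now take any admissible heavy sequence. Fix a small $\eta$ and the corresponding $\varepsilon$. Put

$$x_0=\varepsilon\sqrt n/2,\qquad p=\mathbb P(X>x_0),\qquad I=\inf\{i:X_i>x_0\}.$$

Uniform integrability gives $np\to0$. Let $F^\circ$ be the law of $X$ given $X\le x_0$, with expectation $\mathsf E^\circ$ and mean $\mu^\circ=\mu-\beta$. Its variance tends to one, and

$$\beta^2\le Cp\,\mathsf E[X^2;X>x_0]=o(p).$$

After rescaling, Step 1 applies to $F^\circ$. In the rest of the proof, $G$, $\kappa$ and $\mathcal E$ refer to that rescaled law. The rescaling affects the bounds only by factors tending to one.

Let $L^\circ=n(\hat\mu-\mu^\circ)^2$, so that $L=L^\circ-2n\beta(\hat\mu-\mu^\circ)+n\beta^2$. For small $\eta$, (21)–(23) give

$$\mathsf E^\circ L-1\le-\frac G{25n}+C\beta\sqrt G+n\beta^2\le-\frac G{30n}+o(np).$$

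We have $\mathsf E[L-1;N<I]=\mathsf E^\circ[(L-1)(1-p)^N]$. Replacing $(1-p)^N$ by $(1-p)^n$ changes this by at most

$$Cp\,\mathsf E^\circ[(L^\circ+1)|N-n|;\mathcal E]+C\,\mathsf E^\circ[L^\circ+1;\mathcal E^c]\le o(np)+C\kappa/n .$$

Here we used $L^\circ\le Cs^2$ on $\mathcal E$, (12), (18), (19) and $\kappa=o(n)$. For small $\eta$ we conclude that

$$\mathsf E[L-1;N<I]\le-\frac G{50n}+o(np). \tag{24}$$

**Step 3: a large claim before stopping.** Let $\Omega$ be the event of Lemma 2 for $F$. For $x>x_0$ put

$$J_i(x)=\mathsf E\big[(L\,\mathbb I(\Omega)-1)\,\mathbb I(N\ge i,\ M_{i-1}\le x_0)\mid X_i=x\big],$$

with $M_0=0$. By Lemma 2(b),

$$\mathsf E[L-1;N\ge I]\le p\sum_i\sup_{x>x_0}J_i(x)+O(e^{-c\sqrt n}).$$

We show that

$$\limsup\frac1n\sum_i\sup_{x>x_0}J_i(x)<0. \tag{25}$$

Let $T_k^{(i)}$ be $T_k$ without the $i$th summand. On $\Omega\cap\{N\ge i\}$, Lemma 2(a) gives

$$L\le C+Cn\sup_{k\ge\max(i,n/2)}(T_k^{(i)}/k)^2. \tag{26}$$

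These bounds do not depend on $x$, and they are uniformly integrable in $n$ and $i$. To see this, split $Z_j$ into a bounded centred part and a centred part of small variance. Apply (8) with exponent 4 to the first and exponent 2 to the second.

*Indices $i>\ell$.* Under $F^\circ$, the event $N\ge i$ forces $\sum_{j<i}(X_j-\mu^\circ)^2$ to exceed its mean by $ci^2/n$. Chebyshev's inequality gives $\mathbb P^\circ(N\ge i)\le C\kappa n^2/i^3$. Given the first $i-1$ claims, the right side of (26) has mean at most $C(1+nT_{i-1}^2/i^2)$, which is bounded in $L^2(\mathbb P^\circ)$. By the Cauchy–Schwarz inequality, these indices contribute at most

$$C\sum_{i>\ell}\sqrt\kappa\,n\,i^{-3/2}\le C\sqrt{n\kappa}=o(n).$$

*Indices $i\le\ell$.* Here $J_i(x)$ is uniformly bounded. Suppose $i/n\to y\in(0,2]$ with $y\ne1$. If $y>1$, then $\mathbb P(N\ge i)\to0$, so $\limsup\sup_xJ_i(x)\le0$.

If $y<1$, then $i>m$, and $\Omega\cap\{N>i,\ M_{i-1}\le x_0\}$ has conditional probability tending to one. Indeed, Lemma 2(c) applies to the other claims and gives $q=o_P(\sqrt n)$ and, uniformly in $k\ge\max(i,n/2)$,

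$$H_k=k+x^2-A_k^2/4+o_P(k+x^2),\qquad A_k\le\max\{x,o_P(\sqrt k)\}.$$

Equation (3) also gives, for $k\ge i$,

$$A_k\ge x\Big/\log\Big(e\sum_{j\le k}X_j^2/x^2\Big). \tag{27}$$

Take any choice of $x=x_n>x_0$. Pass to a subsequence on which $x/\sqrt n\to\chi\in[\varepsilon/2,\infty]$ and $\mathsf EX^2\to\nu$.

If $\chi=\infty$, then $cx\sqrt n\le N\le Cx\sqrt n=o(x^2)$ with probability tending to one. By (27), $A_N/x\to1$. Since $N/n\to\infty$, (8) gives $L\to0$ in probability.

If $\chi<\infty$, then by (27) the other claims are $o_P(A_k)$ when $k\asymp n$. Equation (3) therefore gives, locally uniformly in $z=k/n$,

$$\frac{A_k}{\sqrt n}\to a(z)=\frac{\chi}{\log\{e+(e-1)\nu z/\chi^2\}}\in(0,\chi).$$

Consider $\psi(z)=z^2-z-\chi^2+a(z)^2/4$. It is negative on $(0,1]$ and tends to infinity. At a root we have $a(z)^2\le\frac43(z^2-z)$, and always $|a'(z)|\le a(z)/z$. So at a root, $\psi'(z)\ge2z-1-\frac23(z-1)>0$. The root $z$ is therefore unique, and $N/n\to z$.

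Write $a=a(z)$. By Anscombe's argument, $L\Rightarrow(\sqrt z\,\xi+\chi-a)^2/z^2$ with $\xi$ standard normal. The mean of this limit is

$$\frac{z+(\chi-a)^2}{z+\chi^2-a^2/4}<1 .$$

In both cases, uniform integrability shows that $J_i(x)$ has a negative limit along the subsequence. Hence $\limsup\sup_xJ_{\lceil yn\rceil}(x)<0$ for each $y\in(0,1)$. Fatou's lemma in $y$ proves (25).

Combining (24) and (25), we obtain $\mathsf EL<1$ for large $n$.

**Step 4: the sample size.** Put $G^*=\mathsf E[A_{N-1}^2;N>m]$. With probability tending to one, none of the first $\lceil3n\rceil$ claims exceeds $x_0$. Conditionally on this event they have law $F^\circ$. By (19), (20) and (23), for small $\eta$,

$$G^*\ge(1-o(1))\big(G-C\kappa-C\sqrt{\kappa G}\big)\ge G/2 .$$

Next let $n/4<i\le n/2$ and $X_i=x>x_0$. Step 3 shows that, with conditional probability tending to one uniformly in $i$ and $x$, we have $I=i<N$ and $\sum_{j\le N}X_j^2\le C_\varepsilon x^2$. By (27), $A_{N-1}\ge c_\varepsilon x$ on this event. Summing over $i$ gives

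$$G^*\ge c_\varepsilon\,n\,\mathsf E[X^2;X>x_0].$$

Splitting on whether the pilot sample contains a claim above $x_0$, and using (18) and $m=o(n)$,

$$\mathsf Eq^2\le C\kappa+m\,\mathsf E[X^2;X>x_0]\le(C\eta+o(1))\,G^* .$$

For small $\eta$, Lemma 3 and (7) now yield

$$n-\mathsf EN\ge G^*/16-3\to\infty .$$

Finally, in the setting of Step 1, $B\ge M_{n_0}/\log(1+t)$ whenever $M_{n_0}\ge1$. Since $\mathsf E^\circ M_{2k}^2\le2\mathsf E^\circ M_k^2$,

$$\mathsf EM_{\lceil n\rceil}^2\le\mathsf E^\circ M_{\lceil n\rceil}^2+\lceil n\rceil\,\mathsf E[X^2;X>x_0]\le C_\varepsilon G^*\log^2n .$$

We have proved the error bound and both bounds on the saving along every admissible heavy sequence. The expected squared maxima under $F$ and under members of $\mathcal N(F,\lambda)$ are comparable, by the formula at the start of Section 4. A failure of uniformity over $\mathcal N(F,\lambda)$ would therefore produce a sequence contradicting these conclusions. The remaining assertions of Theorem 3.1 follow again from Lemma 2(c) and Fatou's lemma. □

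### Proof of Theorems 3.3 and 3.4

We return to the original units and use a weighted sequential form of the van Trees argument [10]. Let $g(x)=x$ or $g(x)=x\wedge u$. In this proof, $F_\theta$ has density proportional to $e^{\theta g}$ with respect to $F$, for $\theta\in[\theta_0,\theta_0+h]$. Put

$$V_\theta=\mathsf V_\theta(g(X)),\qquad c_\theta=\frac{d\mu_\theta}{d\theta}=\mathsf{Cov}_\theta(X,g(X)),\qquad R_\theta=\frac{\sigma_\theta^2}b-\mathsf E_\theta N .$$

Suppose that the mean squared error is at most $b$ and $R_\theta\ge0$ throughout the interval. Let $w(\theta)=(2/h)\sin^2(\pi(\theta-\theta_0)/h)$, so that $\int w=1$ and $\int w'^2/w=4\pi^2/h^2$.

On $\{N=k\}$, the likelihood has logarithmic derivative $\Lambda_k=\sum_{i\le k}\{g(X_i)-\mathsf E_\theta g(X)\}$. Integrate by parts in $\theta$ for fixed data, integrate over the data, and sum over $k$. With Wald's two identities and the Cauchy–Schwarz inequality, this gives

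$$\int wc_\theta=\int\mathsf E_\theta\big[(\hat\mu-\mu_\theta)(w\Lambda_N+w')\big]\le\int\big\{b(w^2V_\theta\,\mathsf E_\theta N+w'^2)\big\}^{1/2}.$$

The same bound justifies Fubini's theorem. Apply $2\sqrt x\le y+x/y$ with $y=wc_\theta$ and rearrange:

$$\int w\frac{V_\theta}{c_\theta}R_\theta\le\int w\,\frac{V_\theta\sigma_\theta^2-c_\theta^2}{b\,c_\theta}+\int\frac{w'^2}{wc_\theta}. \tag{28}$$

For Theorem 3.3 take $g(x)=x$, so that $V_\theta=c_\theta=\sigma_\theta^2$. Then (28) gives

$$\int wR_\theta\le\frac{4\pi^2}{h^2\min_\theta\sigma_\theta^2}. \tag{29}$$

This proves (i), which is trivial if some $R_\theta<0$.

Suppose that a family as in (ii) exists. Let $\Theta_j$ be the set of $\theta\in\Theta$ at which, for all $b<1/j$, the mean squared error is at most $b$ and $R_\theta\ge0$. By Fatou's lemma, the mean squared error and $\mathsf E_\theta N$ are lower semicontinuous in $\theta$. Each $\Theta_j$ is therefore closed. These sets cover $\Theta$, so by Baire's theorem one of them contains an interval. On that interval (29) holds for all small $b$, while $0\le R_\theta\to\infty$ pointwise. This contradicts Fatou's lemma and proves (ii).

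For Theorem 3.4, let $k=\lceil n^\star\rceil$ and choose $u$ with $\mathbb P(X>u)\le1/k\le\mathbb P(X\ge u)$. Then $u\to\infty$ as $b\to0$. Take $g(x)=x\wedge u$, $\theta_0=0$ and $h=(\log\lambda)/u$. Every $F_\theta$ lies in $\mathcal N(F,\lambda)$, and we may assume that all $R_\theta\ge0$. For small $b$,

$$\frac{\sigma^2}{2\lambda}\le V_\theta\le c_\theta\le\lambda\sigma^2,\qquad V_\theta\sigma_\theta^2-c_\theta^2\le V_\theta\,\mathsf V_\theta(X-g(X))\le\lambda V_\theta\,\mathsf E(X-u)_+^2 .$$

Thus (28) gives $\inf_\theta R_\theta\le C\{u^2+k\,\mathsf E[X^2;X>u]\}$. By the choice of $u$,

$$\Gamma(b)\ge(1-e^{-1})u^2,\qquad\Gamma(b)\ge k\,\mathsf E[X^2;X>u]\,(1-1/k)^{k-1}.$$

Hence $\inf_\theta R_\theta\le C\,\Gamma(b)$, which proves the theorem. □
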